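# Probabilistic Planning in Convex Corridors with One LQR Controller: Horizon-Free Coverage Bounds Against All Causal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the coverage that a motion planner loses by using linear feedback. We consider a time-varying linear system with $n$ states and centrally symmetric convex constraints on states and inputs. We prove that, for suitable weights, the ordinary linear quadratic regulator (LQR) is competitive on every disturbance sequence: its peak constraint usage is at most $20n^2$ times that of a clairvoyant controller restarted from rest at the least favorable time. The weights depend only on the dynamics and constraints. The factor is independent of the horizon and of the numbers of inputs and constraints.

As a consequence, suppose that some causal policy satisfies all constraints jointly with probability $1-\epsilon$, for an arbitrary initial distribution and sign-symmetric process noise. Then this one LQR satisfies them with probability at least $1-2\epsilon$ once the initial deviation and the noise are divided by $40n^2$. The result extends to nonsymmetric convex corridors, at the cost of a clearance factor, and to Gaussian systems with noisy measurements. For stabilizable time-invariant systems with a bounded symmetric constraint set, the gain can be taken constant, and the order $n^2$ of the competitive ratio is optimal among constant gains. The weights come from a fixed-point argument, and we do not give an efficient algorithm for them.

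## I. Introduction

A robot that plans under uncertainty often stores feedback controllers in a roadmap and reuses them across queries. The value of a stored controller lies in its *coverage*, the set of uncertain initial conditions that it brings to the goal safely. Stored controllers are nearly always linear, although constrained optimal control is generally nonlinear. It is therefore important to know how much coverage this restriction gives up, and whether the loss grows with the length of the plan.

LQR-trees [2] and FIRM [3] build roadmaps from LQR and linear quadratic Gaussian (LQG) controllers. MAXCOVAR [4] chooses each edge controller to maximize the covariance that it accepts. Rose, Aggarwal, Jewison and How [1] ask for paths from all initial distributions that admit one, and grow backward trees of ball-shaped ambiguity sets. Their maximal coverage theorem assumes that process noise and state constraints are absent, and it compares rotation-invariant ambiguity sets steered by affine laws. PRISM [5] gives coverage guarantees for a large subset of the Gaussian belief space.

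Less is known about how linear controllers compare with all causal policies, which are the subject of stochastic reachability [7]. Kumagai and Oguri [6] show that memory is unnecessary within the affine class for covariance steering with covariance-monotonic constraints. They note that global optimality of the affine class under constraints is unknown. In robust control, affine policies are optimal for a class of scalar problems and suboptimal in general [8], [9]. The approximation bounds of [10], [11] grow with the dimension of the uncertainty, which in a control problem grows with the horizon. Competitive control [12] compares a causal controller with a clairvoyant one on every disturbance sequence, but it treats quadratic costs and its ratio depends on the system.

In this work, we compare one sequence of LQR gains with all causal policies and all disturbance sequences at once. Our contributions are:

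- For symmetric convex constraints, we prove that suitable LQR weights give peak constraint usage within a factor $20n^2$ of a restarted clairvoyant controller, for every disturbance and every horizon (Theorem III.1).
- We deduce that these gains cover the backward reachable set of all causal policies, after initial deviations and noise are scaled by $\theta/(40n^2)$ and the risk is doubled. Here $\theta$ is the clearance of a convex corridor, and the noise is sign-symmetric (Theorem IV.1). A similar guarantee holds for LQG control of Gaussian systems (Theorem V.1).
- For stabilizable time-invariant systems with a bounded symmetric constraint set, we show that the worst-case ratio of the best constant gain lies between $n^2/8$ and $20n^2$ (Theorems VI.1 and VI.2).

## II. Problem Statement

### A. Notation and Mathematical Preliminaries

We write $\|\cdot\|_F$ for the Frobenius norm of a map between Euclidean spaces. The gauge of a symmetric convex neighborhood $S$ of the origin is the seminorm $z\mapsto\inf\{t>0:z\in tS\}$. We use two classical results.

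*Ky Fan's inequality* [16]. Let $\Delta\subset\mathbb R^q$ be nonempty, compact and convex. Let $\psi:\Delta\times\Delta\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second. Then some $\lambda^*\in\Delta$ satisfies $\sup_{\lambda}\psi(\lambda^*,\lambda)\le\sup_\lambda\psi(\lambda,\lambda)$.

*Borell's lemma* [18]. If $\nu$ is a log-concave probability measure and $S$ is a closed symmetric convex set with $\nu(S)=p>1/2$, then $1-\nu(3S)\le(1-p)^2/p$.

### B. Corridors and the Restart Cost

We measure states and inputs relative to a noise-free reference trajectory. The dynamics are

$$x_0=w_0,\qquad x_{k+1}=A_kx_k+B_ku_k+w_{k+1},\tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$ for $0\le k\le N$. The disturbance $w=(w_0,\dots,w_N)$ contains both the initial deviation and the process noise. The matrices are arbitrary. In these coordinates, $u_k=K_kx_k$ is the control law used in [1].

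A *corridor* is a sequence of closed convex sets $\mathcal C_k\subseteq\mathbb R^n\times\mathbb R^m$, each with the origin in its interior. The last set encodes the goal and may ignore $u_N$. A run *fails* if $(x_k,u_k)\notin\mathcal C_k$ for some $k$.

Let $c_k$ be the gauge of $\frac12(\mathcal C_k-\mathcal C_k)$. We assume that the corridor has *clearance* $\theta>0$, meaning that the first inclusion below holds for all $k$:

$$\{c_k\le\theta\}\subseteq\mathcal C_k\subseteq\{c_k\le2\}.\tag{2}$$

The second inclusion follows from $0\in\mathcal C_k$. If every $\mathcal C_k$ is symmetric about the reference, then $\mathcal C_k=\{c_k\le1\}$ and $\theta=1$. For boxes, $\theta$ is the least distance from the reference to a face, in units of the corresponding half-width. We call $\max_kc_k(x_k,u_k)$ the *peak usage* of a run.

**Definition II.1** (Restart cost). Let $R_s(w)$ be the minimum of $\max_{k\ge s}c_k(x_k,u_k)$ over all inputs $u_s,\dots,u_N$, where $x_s=w_s$ and (1) holds afterwards. The restart cost is

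$$R(w):=\max_{0\le s\le N}R_s(w).$$

The inputs here may depend on all of $w$. The minimum is attained because it is a distance to a subspace in a finite-dimensional seminormed space. Maximizing over a cut time is in the spirit of Arveson's distance formula [13].

The restarts cannot be omitted. Take $n=N=1$, $A_0=B_0=1$, $c_0=0$ and $c_1=|x_1|$. Then $R_0\equiv0$, although no causal controller can cancel $w_1$.

### C. Problem

A *causal policy* chooses $u_k$ as a measurable function of $w_0,\dots,w_k$ and an independent random seed. This includes all nonlinear state feedback with memory.

We call a law of $w$ *admissible* if it is invariant, for every $s\ge1$, under

$$(w_0,\dots,w_N)\mapsto(w_0,\dots,w_{s-1},-w_s,\dots,-w_N).\tag{3}$$

This is what we mean by sign-symmetric noise. It holds whenever the $w_k$ are independent and $w_1,\dots,w_N$ are symmetric. The initial distribution is arbitrary, and no moments are required.

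**Definition II.2** (Coverage). The backward reachable set $\mathrm{BRS}_\epsilon$ consists of the admissible laws for which some causal policy fails with probability at most $\epsilon$. The policy may depend on the law. For a gain sequence $K$, the coverage $\mathrm{COV}_\epsilon(K)$ consists of the admissible laws for which $u_k=K_kx_k$ fails with probability at most $\epsilon$.

Clearly $\mathrm{COV}_\epsilon(K)\subseteq\mathrm{BRS}_\epsilon$. For a set $\mathcal P$ of laws, let $\gamma\mathcal P$ be its image under $w\mapsto\gamma w$.

**Problem II.1.** Find one gain sequence whose coverage contains $\gamma\,\mathrm{BRS}_\epsilon$, at comparable risk, for every $\epsilon$ and with $\gamma$ depending only on $n$ and $\theta$.

Section III constructs the gains, and Section IV shows that they solve Problem II.1. Section V treats noisy measurements. Section VI treats time-invariant systems and lower bounds. All proofs are in the Appendix.

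## III. BALANCED-LQR: Constructing One Controller for All Disturbances

In this section the $c_k$ may be any seminorms. At each time, choose finitely many linear functionals $\ell_{k,i}$ such that

$$\max_i|\ell_{k,i}|\le c_k\le1.01\max_i|\ell_{k,i}|.\tag{4}$$

Let $q$ be the total number of functionals. The *output* of a trajectory is the vector $y\in\mathbb R^q$ with $y_{k,i}=\ell_{k,i}(x_k,u_k)$, and $y_k$ denotes its block at time $k$. A trajectory that starts at time $s$ has zero output before $s$.

For positive weights $\lambda_{k,i}$ that sum to one, define

$$\|y\|_\lambda^2:=\sum_{k,i}\lambda_{k,i}\,y_{k,i}^2 .$$

The LQR for this cost is given by the Riccati recursion $V_{N+1}=0$,

$$V_k(x)=\min_u\Big\{\sum_i\lambda_{k,i}\,\ell_{k,i}(x,u)^2+V_{k+1}(A_kx+B_ku)\Big\},$$

where $u=K_kx$ is any linear choice of minimizer. Let $y^\lambda(w)$ be its closed-loop output, and set

$$g_{k,i}(\lambda):=\sup\{|y^\lambda_{k,i}(w)|:R(w)\le1\}.$$

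We look for weights under which no constraint is much worse off than the weighted average.

**Problem III.1** (BALANCED-LQR). Find positive weights $\lambda$, summing to one, such that $0.99\,g_{k,i}(\lambda)\le19n^2$ for all $k$ and $i$.

**Theorem III.1** (Competitiveness of LQR). *For every system (1) and all seminorms $c_0,\dots,c_N$, Problem III.1 has a solution. Its gains satisfy*

$$\max_{0\le k\le N}c_k(x_k,K_kx_k)\le20n^2R(w)\qquad\text{for every }w.\tag{5}$$

The theorem rests on three lemmas. The first writes the LQR output as a clairvoyant output minus one orthogonal correction for each timestep.

**Lemma III.1.** *Fix positive weights $\lambda$. There are mutually orthogonal subspaces $E_0,\dots,E_N$ of $(\mathbb R^q,\|\cdot\|_\lambda)$, with orthogonal projectors $\Pi_s$, such that:*

*(a) Every element of $E_s$ vanishes before time $s$.*

*(b) Every element of $E_0\oplus\dots\oplus E_{k-1}$, restricted to times $t\ge k$, is the output of a noise-free LQR trajectory started at time $k$.*

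*(c) If $R(w)\le1$, then $y^\lambda(w)=\eta-\sum_{s=0}^N\Pi_s\xi^s$ for some vectors with $\|\eta\|_\infty\le1$ and $\|\xi^s\|_\infty\le2$.*

The corrections in (c) can have unrelated signs, so we must sum their absolute values without paying for their number. By (b), all corrections made before time $k$ act on the future through a space of dimension at most $n$. The second lemma exploits this. It is a time-varying form of the classical bound on the absolute sum of an impulse response by twice the sum of its Hankel singular values [14], [15].

**Lemma III.2.** *Let $T_{ts}$, $0\le s<t\le N$, be the blocks of a strictly lower triangular block matrix between Euclidean spaces. Suppose that every corner $(T_{ts})_{t\ge k>s}$ has rank at most $n$ and operator norm at most one. Then, for all nonnegative vectors $a$ and $b$,*

$$\sum_{s<t}a_tb_s\|T_{ts}\|_F\le2n\|a\|_2\|b\|_2 .$$

These two facts imply that every LQR is competitive on average, when the average is taken with its own weights.

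**Lemma III.3.** *For all positive weights summing to one, $\sum_{k,i}\lambda_{k,i}\,g_{k,i}(\lambda)\le19n^2$.*

Ky Fan's inequality then turns the average into a maximum. This step needs no convexity in the gains, which is why the controller remains memoryless. Choosing weights to make a least-squares problem uniformly well behaved is an idea familiar from Lewis weights [17].

**Remark III.1** (Computation). Suppose that $c_k=\max_i|\ell_{k,i}|$. Then $\{w:R(w)\le1\}$ is the projection of a polyhedron with one trajectory for each restart time. The ratio of any proposed gain sequence can therefore be certified by linear programming. Dualizing these programs, as in [19], gives one linear program of polynomial size for the best linear disturbance-feedback controller. That controller has memory, and it satisfies (5) because BALANCED-LQR is a feasible point. The proofs of Theorems IV.1 and V.1 apply to it unchanged.

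## IV. Proof of Near-Maximal Coverage of BALANCED-LQR

The gains of Theorem III.1 are chosen without a noise model or a risk level. They nevertheless solve Problem II.1.

**Theorem IV.1** (Coverage). *Let $K$ be the BALANCED-LQR gains of a convex corridor with clearance $\theta$, and let $\gamma=\theta/(40n^2)$. For every $\epsilon\ge0$,*

$$\gamma\,\mathrm{BRS}_\epsilon\subseteq\mathrm{COV}_{2\epsilon}(K).$$

*If $\epsilon\le1/6$, then every log-concave law in $\mathrm{BRS}_\epsilon$, scaled by $\gamma/3$, belongs to $\mathrm{COV}_\epsilon(K)$.*

A causal policy cannot distinguish $w$ from its reflection (3) before time $s$. If it succeeds on both, half the difference of the two runs shows that $R_s(w)\le1$. A union bound over $s$ would cost a factor of order $N$. The following form of Lévy's reflection argument avoids that loss.

**Lemma IV.1.** *Let $F,G_1,\dots,G_S$ be events, and let $\varphi_1,\dots,\varphi_S$ be measure-preserving maps. Suppose that $\varphi_s^{-1}G_t=G_t$ for all $t\ge s$, and that $G_s\subseteq F\cup\varphi_s^{-1}F$ for all $s$. Then*

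$$\mathbb P(F\cup G_1\cup\dots\cup G_S)\le2\,\mathbb P(F).$$

**Remark IV.1** (Ambiguity sets). Theorem IV.1 applies to each member of an ambiguity set, with the same $K$. For example, the ball-shaped set of [1], centered at the reference, consists of the Gaussians with

$$\|\mu\|_2+\Phi^{-1}(1-\epsilon)\sqrt{\lambda_{\max}(\Sigma)}\le r,$$

where $\Phi$ is the standard normal distribution function. Let the process noise be independent $\mathcal N(0,DD^T)$. Suppose that each member can be steered by some policy with joint risk $\epsilon\le1/6$. Then $K$ steers the whole set of radius $\gamma r/3$, under noise matrix $\gamma D/3$, with the same joint risk.

**Remark IV.2** (Reuse along a path). If $w$ vanishes before time $s_0$, then $R_s(w)\le R_{s_0}(w)$ for $s<s_0$, since the system can wait at rest. Hence $K_{s_0},\dots,K_N$ satisfy (5) and Theorem IV.1 on the remaining corridor. One gain sequence thus serves queries that join a root-bound path at any node, and the loss does not compound across edges.

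## V. BALANCED-LQG: Extension to Noisy Measurements

Suppose now that the controller observes only

$$o_k=H_kx_k+v_k .$$

Let $w_0,\dots,w_N,v_0,\dots,v_N$ be independent Gaussian vectors, all centered except possibly $w_0$. An output-feedback policy chooses $u_k$ as a measurable function of $o_0,\dots,o_k$ and an independent seed.

BALANCED-LQG applies $u_k=K_k\hat x_k$, where $\hat x_k$ is the Kalman estimate and $K$ comes from Theorem III.1. Its control gains do not depend on the sensors or the covariances. The next theorem is therefore an approximate separation principle for joint chance constraints.

**Theorem V.1** (Output feedback). *Consider this Gaussian model in a convex corridor with clearance $\theta$, and let $\gamma=\theta/(61n^2)$. Suppose that some output-feedback policy fails with probability at most $\epsilon$. Then BALANCED-LQG fails with probability at most $2\epsilon$ in the model where $(w,v)$ is scaled by $\gamma$. If $\epsilon\le1/6$ and the scale is $\gamma/3$, it fails with probability at most $\epsilon$.*

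## VI. Time-Invariant Systems and Lower Bounds

### A. Constant Gains

Let $A_k=A$, $B_k=B$ and $c_k=c$ for all $k\ge0$. Define $R^\infty(w)$ as in Definition II.1, with an infinite horizon and with suprema and infima. A controller has *ratio at most* $\rho$ if $\sup_kc(x_k,u_k)\le\rho R^\infty(w)$ whenever $R^\infty(w)<\infty$.

**Theorem VI.1.** *If $(A,B)$ is stabilizable and $c$ is a norm, then some constant infinite-horizon LQR gain has ratio at most $20n^2$.*

### B. A System with $n$ Time Scales

For $j=1,\dots,n$, let $r_j=\exp(-20^{-j})$. Consider $n$ unstable modes that share one scalar input:

$$x^j_{k+1}=\frac{x^j_k+(1-r_j)u_k}{r_j}+w^j_{k+1},\qquad c(x,u)=\max\{\|x\|_\infty,|u|\}.\tag{6}$$

This system is controllable, so Theorem VI.1 applies to it.

**Theorem VI.2** (Lower bounds). *For system (6):*

*(a) Every constant gain has ratio at least $n^2/8$.*

*(b) Every causal linear controller, including time-varying controllers with memory, has ratio at least $n/4$. Moreover, no fixed ratio below $n/4$ is achievable by such controllers on all finite horizons.*

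### C. Results and Conclusion

In a convex corridor with sign-symmetric noise, a single LQR controller loses a factor of order at most $n^2/\theta$ in tolerable uncertainty, and a factor of two in risk, against all causal policies. The loss does not grow with the length of the plan. The constants are too large to serve as design margins, but Remark III.1 gives the exact competitive ratio of any particular design under polyhedral constraints.

Three questions remain open here. First, the exponent two is proved optimal only for the competitive ratio of constant gains. For time-varying gains it lies between one and two, and we do not claim that it is optimal in Theorems IV.1 and V.1. Second, we do not know whether Problem III.1 can be solved in polynomial time. Third, the weights are chosen for one corridor, and we do not know whether all branches of a tree can share gains on their common edges with the same guarantee.

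## Appendix

**Proof of Lemma III.1.** Let $\mathcal Z_s$ be the space of outputs of noise-free trajectories that start at time $s$ from $x_s=0$, with arbitrary inputs. Set $\mathcal Z_{N+1}=\{0\}$. Taking $u_s=0$ shows that $\mathcal Z_{s+1}\subseteq\mathcal Z_s$. Let $P_s$ be the orthogonal projector onto $\mathcal Z_s$, and define

$$E_s=\mathcal Z_s\cap\mathcal Z_{s+1}^\perp,\qquad\Pi_s=P_s-P_{s+1}.$$

These spaces are mutually orthogonal and satisfy (a).

Let $O_sx$ be the output of the noise-free LQR trajectory from $x_s=x$. Let $\eta$ be the output of any noise-free trajectory from the same state and time. All such outputs form the coset $\eta+\mathcal Z_s$, and the LQR selects its element of least norm. Thus

$$O_sx=(I-P_s)\eta.\tag{7}$$

An element of $E_0\oplus\dots\oplus E_{k-1}$ is the output of a noise-free trajectory and is orthogonal to $\mathcal Z_k$. Its restriction to times $t\ge k$ is still orthogonal to $\mathcal Z_k$, because $\mathcal Z_k$ is supported on those times. By (7), this restriction equals $O_kx_k$. This proves (b).

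For (c), let $\eta^s$ be the output of a trajectory that attains $R_s(w)$, and set $\eta^{N+1}=0$. By (4), $\|\eta^s\|_\infty\le1$. Extend the trajectory restarted at $s+1$ by $x_s=0$ and $u_s=0$, and subtract it from the trajectory restarted at $s$. The difference starts from $w_s$ and receives no later disturbance. Hence (7) gives

$$O_sw_s=(I-P_s)(\eta^s-\eta^{s+1}).$$

By superposition and $P_s=\sum_{t\ge s}\Pi_t$,

$$y^\lambda(w)=\sum_sO_sw_s=\eta^0-\sum_t\Pi_t\sum_{s\le t}(\eta^s-\eta^{s+1})=\eta^0-\sum_t\Pi_t(\eta^0-\eta^{t+1}).$$

Take $\eta=\eta^0$ and $\xi^t=\eta^0-\eta^{t+1}$. ∎

**Proof of Lemma III.2.** By continuity and homogeneity, we may assume that $a$ and $b$ are positive unit vectors. Divide $[0,1)$ into consecutive intervals of lengths $a_0^2,\dots,a_N^2$, and let $t(\alpha)$ be the index of the interval containing $\alpha$. Define $s(\beta)$ in the same way from $b$. Both index functions are nondecreasing. Set

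$$f(\alpha,\beta)=\frac{\|T_{t(\alpha)s(\beta)}\|_F}{a_{t(\alpha)}\,b_{s(\beta)}}$$

when $(\alpha,\beta)\in[0,1)^2$ and $s(\beta)<t(\alpha)$, and set $f=0$ otherwise. Then

$$\sum_{s<t}a_tb_s\|T_{ts}\|_F=\iint f=\int_0^2\!\!\int f(\alpha,\tau-\alpha)\,d\alpha\,d\tau .$$

It suffices to bound each inner integral by $n$.

Fix $\tau$. Let $I$ be the set of $\alpha$ with $(\alpha,\tau-\alpha)\in[0,1)^2$ and $s(\tau-\alpha)<t(\alpha)$. We may assume that $I$ is nonempty. Let $k=t(\alpha_0)$ be the least value of $t$ on $I$, with $\alpha_0\in I$. We claim that

$$s(\tau-\alpha)<k\le t(\alpha)\qquad\text{for all }\alpha\in I.$$

This is immediate if $t(\alpha)=k$. If $t(\alpha)>k$, then $\alpha>\alpha_0$, so $s(\tau-\alpha)\le s(\tau-\alpha_0)<k$.

All blocks in the inner integral therefore lie in one corner. The singular value decomposition of that corner gives

$$T_{ts}=\sum_{j=1}^np_{j,t}\,q_{j,s}^T,\qquad\sum_t\|p_{j,t}\|^2\le1,\qquad\sum_s\|q_{j,s}\|^2\le1 .$$

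By the triangle and Cauchy–Schwarz inequalities,

$$\int_If(\alpha,\tau-\alpha)\,d\alpha\le\sum_{j=1}^n\Big(\int_I\frac{\|p_{j,t(\alpha)}\|^2}{a_{t(\alpha)}^2}\,d\alpha\Big)^{1/2}\Big(\int_I\frac{\|q_{j,s(\tau-\alpha)}\|^2}{b_{s(\tau-\alpha)}^2}\,d\alpha\Big)^{1/2}\le n .$$

The last step uses that the interval with index $t$ has length $a_t^2$, and likewise for $b$. ∎

**Proof of Lemma III.3.** All output spaces carry the norm $\|\cdot\|_\lambda$. For $s<t$, let $T_{ts}$ map an element of $E_s$ to its block at time $t$, and write $h_{ts}=\|T_{ts}\|_F$.

The corner $(T_{ts})_{t\ge k>s}$ restricts elements of the orthogonal sum $E_0\oplus\dots\oplus E_{k-1}$ to times $t\ge k$. It is a contraction, and its rank is at most $n$ by Lemma III.1(b). By Lemma III.2, the strictly lower triangular matrix $(h_{ts})$ has operator norm at most $2n$.

Define

$$a_t=\Big(\sum_i\lambda_{t,i}\Big)^{1/2},\qquad b_s=\max_{\|\xi\|_\infty\le1}\|\Pi_s\xi\|_\lambda ,$$

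so that $\|a\|_2=1$. For a unit vector $e\in E_s$ and $\|\xi\|_\infty\le1$,

$$\langle\xi,e\rangle_\lambda\le\sum_{t\ge s}a_t\|e_t\|_\lambda\le a_s+\sum_{t>s}a_th_{ts}.$$

The right side is thus an upper bound for $b_s$, and so

$$\|b\|_2\le1+2n.\tag{8}$$

Now let $R(w)\le1$, and put $\zeta^s=\Pi_s\xi^s$ with $\xi^s$ as in Lemma III.1(c). Then $\|\zeta^s\|_\lambda\le2b_s$. By Lemma III.1(a),

$$y^\lambda_t(w)=d_t-\sum_{s<t}\zeta^s_t,\qquad d_t:=\eta_t-\zeta^t_t,\qquad\|d_t\|_\lambda\le a_t+2b_t .$$

Let $L_t=\{(\ell_{t,i}(x,K_tx))_i:x\in\mathbb R^n\}$, a space of dimension at most $n$. It contains $y^\lambda_t(w)$. By Lemma III.1(b), it also contains $\zeta^s_t$ for $s<t$. Hence $d_t\in L_t$.

Let $\kappa_{t,i}$ and $\kappa^s_{t,i}$ be the norms of the coordinate functional $y\mapsto y_{t,i}$ on $L_t$ and on $E_s$, respectively. The bounds above do not depend on $w$, so

$$g_{t,i}(\lambda)\le\kappa_{t,i}(a_t+2b_t)+2\sum_{s<t}\kappa^s_{t,i}\,b_s .$$

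Expanding in orthonormal bases gives

$$\sum_i\lambda_{t,i}\kappa_{t,i}^2=\dim L_t\le n,\qquad\sum_i\lambda_{t,i}(\kappa^s_{t,i})^2=h_{ts}^2 .$$

Apply Cauchy–Schwarz in $i$, then Lemma III.2 and (8):

$$\begin{aligned}\sum_{t,i}\lambda_{t,i}\,g_{t,i}(\lambda)&\le\sqrt n\sum_ta_t(a_t+2b_t)+2\sum_{s<t}a_th_{ts}b_s\\&\le\sqrt n\,(4n+3)+4n(2n+1)\le19n^2 .\qquad\blacksquare\end{aligned}$$

**Proof of Lemma IV.1.** Put $G_0=F$ and $D_s=G_s\setminus\bigcup_{t>s}G_t$. The events $D_0,\dots,D_S$ partition the union. For $s\ge1$ we have $\varphi_s^{-1}D_s=D_s$, so

$$D_s\subseteq(D_s\cap F)\cup\varphi_s^{-1}(D_s\cap F).$$

Thus $\mathbb P(D_s)\le2\,\mathbb P(D_s\cap F)$. The same bound holds for $s=0$ because $D_0\subseteq F$. Summing over $s$ proves the lemma. ∎

**Proof of Theorem III.1.** Let $\Delta$ be the set of weights that sum to one and are each at least $0.01/q$. The spaces $\mathcal Z_s$ do not depend on $\lambda$. By (7), the output $y^\lambda(w)=\sum_sO_sw_s$ is therefore continuous in $\lambda\in\Delta$, and it does not depend on the choice of minimizers in the Riccati recursion.

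Each $g_{k,i}$ is a supremum of continuous functions, so it is lower semicontinuous. It is finite by Lemma III.3. Apply Ky Fan's inequality to

$$\psi(\lambda,\lambda')=\sum_{k,i}\lambda'_{k,i}\,g_{k,i}(\lambda).$$

By Lemma III.3, there is $\lambda^*\in\Delta$ with $\psi(\lambda^*,\lambda')\le19n^2$ for all $\lambda'\in\Delta$. For each $(k,i)$, some $\lambda'\in\Delta$ has $\lambda'_{k,i}\ge0.99$. Hence $\lambda^*$ solves Problem III.1.

By (4), any solution has peak usage at most $1.01\cdot19n^2/0.99\le20n^2$ whenever $R(w)\le1$. Homogeneity gives (5), including the case $R(w)=0$. ∎

**Proof of Theorem IV.1.** Fix a law in $\mathrm{BRS}_\epsilon$ and a policy whose failure event $F$ has probability at most $\epsilon$. For $1\le s\le N$, let $G_s=\{R_s(w)>1\}$. Let $\varphi_s$ apply the reflection (3) and leave the seed unchanged.

The map $\varphi_s$ preserves probability by admissibility. It preserves $G_t$ for $t\ge s$, because $R_t$ is an even function of $(w_t,\dots,w_N)$.

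Suppose that the policy succeeds at a sample point and at its image under $\varphi_s$. The two runs have the same states and inputs before time $s$. Half their difference therefore has state $w_s$ at time $s$ and is driven by $w_{s+1},\dots,w_N$. It lies in $\frac12(\mathcal C_k-\mathcal C_k)$ at every time, so $R_s(w)\le1$. This shows that $G_s\subseteq F\cup\varphi_s^{-1}F$.

By Lemma IV.1, with probability at least $1-2\epsilon$ the policy succeeds and $R_s(w)\le1$ for all $s\ge1$. On this event, (2) gives $R_0(w)\le2$, so $R(w)\le2$. By (5), the LQR run driven by $\gamma w$ has peak usage at most $40n^2\gamma=\theta$. By (2), it succeeds.

If the law is log-concave and $\epsilon\le1/6$, apply Borell's lemma to the closed symmetric convex set $\{R\le2\}$:

$$\mathbb P(R(w)>6)\le\frac{4\epsilon^2}{1-2\epsilon}\le\epsilon .$$

When $R(w)\le6$, the LQR run driven by $\gamma w/3$ succeeds. ∎

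**Proof of Theorem V.1.** Let $x_k^\circ$ and $o_k^\circ$ be the state and measurement under zero input. Define

$$\hat x_k^\circ=\mathbb E[x_k^\circ\mid o_0^\circ,\dots,o_k^\circ],\qquad e_k=x_k^\circ-\hat x_k^\circ ,$$

together with $\hat w_0=\hat x_0^\circ$ and $\hat w_k=\hat x_k^\circ-A_{k-1}\hat x_{k-1}^\circ$ for $k\ge1$. None of these depends on the policy.

Under any policy, the Kalman estimate is $\hat x_k=x_k-e_k$, and it obeys (1) with disturbance $\hat w$. Since $o_k-o_k^\circ$ is a linear function of earlier inputs, induction shows that $u_k$ is a function of $o_0^\circ,\dots,o_k^\circ$ and the seed.

Write $(w,v)$ as an affine function of a standard Gaussian vector. For $1\le s\le N+1$, let $W_s$ be the span of the coefficient vectors of the entries of $o_0^\circ,\dots,o_{s-1}^\circ$. Let $\varphi_s$ fix $W_s$ and the seed, and negate $W_s^\perp$. This map preserves probability.

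The variables $\hat w_k$ for $k\ge s$ and $e_k$ for $k\ge s-1$ are affine in the Gaussian vector and have zero conditional mean given $o_0^\circ,\dots,o_{s-1}^\circ$. Hence $\varphi_s$ negates them. It fixes $\hat w_k$ and $u_k$ for $k<s$.

Let $F$ be the failure event of the given policy. Let $G_s$ be the event that no trajectory $(z_k,u'_k)_{k\ge s-1}$ of (1), with $z_{s-1}=0$, $u'_{s-1}=0$ and disturbances $\hat w_s,\dots,\hat w_N$, satisfies

$$c_k(z_k+e_k,u'_k)\le1\qquad\text{for }s-1\le k\le N.\tag{9}$$

For $t\ge s$, the map $\varphi_s$ negates all the data that define $G_t$, so it preserves $G_t$.

Suppose that the policy succeeds at a sample point and at its image under $\varphi_s$. Let $(z_k,u'_k)$ be half the difference of the two sequences $(\hat x_k,u_k)$. For $k\ge s-1$, half the difference of the true states is $z_k+e_k$, so (9) holds. Thus $G_s\subseteq F\cup\varphi_s^{-1}F$.

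By Lemma IV.1, with probability at least $1-2\epsilon$ none of $F,G_1,\dots,G_{N+1}$ occurs. On this event:

- Condition (9) at $k=s-1$ gives $c_k(e_k,0)\le1$ for every $k$.
- The triangle inequality and (9) give $R_s(\hat w)\le2$ for $s\ge1$.
- The policy's own run has $c_k(\hat x_k,u_k)\le3$ by (2), so $R_0(\hat w)\le3$.

Now apply (5) to the estimate under $u_k=K_k\hat x_k$. On the same event,

$$c_k(x_k,u_k)\le c_k(\hat x_k,u_k)+c_k(e_k,0)\le60n^2+1\le61n^2 .$$

Scaling the model by $\gamma$ scales the LQG run by $\gamma$, so (2) gives the first claim. The LQG run is a Gaussian vector, so Borell's lemma gives the second claim as in the preceding proof. ∎

**Proof of Theorem VI.1.** Choose the same functionals $\ell_i$ in (4) at all times, and let $\lambda_i$ be positive weights that sum to one. The stage cost $\sum_i\lambda_i\ell_i^2$ is positive definite because $c$ is a norm. By standard Riccati theory, the infinite-horizon gain $K^\lambda$ is continuous in $\lambda$ and is the limit of the finite-horizon gains as the remaining horizon grows.

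Let $g_i(\lambda)$ be the supremum of $|y_{t,i}|$ under $K^\lambda$, over all $t$ and all $w$ with $R^\infty(w)\le1$. This function is lower semicontinuous. We claim that

$$\sum_i\lambda_i\,g_i(\lambda)\le19n^2.\tag{10}$$

Fix real numbers $\beta_i<g_i(\lambda)$. For each $i$, choose a disturbance with $R^\infty\le1$ and a time $t_i$ at which $|y_{t_i,i}|>\beta_i$. Delaying this disturbance by $t-t_i$ steps and truncating it to horizon $N$ keeps its restart cost at most one.

Consider the horizon-$N$ LQR with weights $\lambda_{t,i}=\lambda_i/(N+1)$. Its response at time $t$ to the delayed disturbance depends only on the gains at times $t-t_i,\dots,t$. These approach $K^\lambda$ as $N-t\to\infty$. Hence $g_{t,i}>\beta_i$ for all but a number of times $t$ that is bounded independently of $N$. Letting $N\to\infty$ in Lemma III.3 gives $\sum_i\lambda_i\beta_i\le19n^2$, which proves (10).

Ky Fan's inequality now applies exactly as in the proof of Theorem III.1. ∎

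**Proof of Theorem VI.2.** We first show that every state $x$ starts a noise-free trajectory with peak usage at most $2\|x\|_\infty$. For a bounded input $u$, the formula

$$x_k^j=-\sum_{t\ge k}(1-r_j)r_j^{t-k}u_t\tag{11}$$

defines a noise-free trajectory of (6) with peak usage at most $\|u\|_\infty$.

Let $J_l$ be the set of integers in $[2\cdot20^{l-1},\,2\cdot20^l)$, and let $M_{jl}=\sum_{t\in J_l}(1-r_j)r_j^t$ for $1\le j,l\le n$. Then $M_{jj}=e^{-0.1}-e^{-2}>3/4$, and each row of $M$ sums to at most one. By diagonal dominance, $M$ is invertible and $\|M^{-1}x\|_\infty\le2\|x\|_\infty$. Take $u_t=-(M^{-1}x)_l$ on $J_l$ and $u_t=0$ elsewhere. Then (11) starts at $x$, as required.

Next, let $z$ be any sequence such that

$$\|z_k\|_\infty\le1,\qquad z_{k+1}=Az_k+w_{k+1},\qquad\|w_0-z_0\|_\infty\le1.\tag{12}$$

Then $R^\infty(w)\le4$. Indeed, for $s\ge1$ we have $\|w_s-z_s\|_\infty=\|Az_{s-1}\|_\infty\le e^{1/20}<3/2$. To restart at any time $s$, add to $(z,0)$ the noise-free trajectory from $w_s-z_s$ constructed above.

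*(a)* Suppose that the constant gain $K=(K^1,\dots,K^n)$ has finite ratio $\rho$. A disturbance supported at time zero has finite restart cost, so the powers of $A+BK$ are bounded. Put $h_0=1$ and $h_t=K(A+BK)^{t-1}B$ for $t\ge1$.

For arbitrary signs $d_k$, let $z_k=d_k\operatorname{sign}(K)^T$, $w_0=z_0$ and $w_{k+1}=z_{k+1}-Az_k$. Then (12) holds. The difference $e_k=x_k-z_k$ satisfies

$$e_0=0,\qquad e_{k+1}=Ae_k+Bu_k,\qquad u_k=Ke_k+\|K\|_1d_k .$$

Hence $u_t=\|K\|_1\sum_{s\le t}h_{t-s}d_s$. Maximizing over the signs and over $t$ gives

$$\|K\|_1\|h\|_1\le4\rho.\tag{13}$$

For $|r|<1$, the matrix determinant lemma gives

$$\hat h(r):=\sum_th_tr^t=\frac{\det(I-rA)}{\det(I-r(A+BK))}.$$

The denominator does not vanish there, so $\hat h(r_j)=0$ for every $j$. Away from the points $r_j$, the same lemma gives

$$\hat h(r)\Big(1-\sum_{l=1}^n\frac{rK^l(1-r_l)}{r_l-r}\Big)=1 .$$

Letting $r\to r_j$ yields $K^jr_j(1-r_j)\hat h'(r_j)=1$. Since $1-r_j\le20^{-j}$,

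$$\sum_j\frac1{|K^j|}\le\sum_t|h_t|\sum_j20^{-j}t\,e^{-20^{-j}t}\le2\|h\|_1 .$$

For the last step, bound $\tau e^{-\tau}$ by $\tau$ when $\tau\le1$ and by $0.55/\tau$ when $\tau>1$, and sum the two geometric series. By Cauchy–Schwarz and (13),

$$n^2\le\|K\|_1\sum_j\frac1{|K^j|}\le8\rho .$$

*(b)* Suppose that a causal linear controller has finite ratio $\rho$. For $\|d\|_\infty\le1$, take $w_0=0$ and $w^j_{k+1}=(-1)^j(1-r_j)d_k/r_j$. Then (12) holds with

$$z_k^j=-(-1)^j\sum_{t\ge k}(1-r_j)r_j^{t-k}d_t .$$

The input has the form $u_t=\sum_{s<t}U_{ts}d_s$, and therefore $\sum_{s<t}|U_{ts}|\le4\rho$ for every $t$.

When $d$ is a unit impulse at time $s$, the dynamics give, for $T>s$,

$$r_j^{T-s}x_T^j=(1-r_j)\Big((-1)^j+\sum_{s<t<T}r_j^{t-s}U_{ts}\Big).$$

The state is bounded, so the function $f_s(r)=\sum_{t>s}U_{ts}r^{t-s}$ satisfies $f_s(r_j)=-(-1)^j$. Set $r_0=0$, so that $f_s(r_0)=0$ and $r_0<r_1<\dots<r_n$. Then

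$$2n-1=\sum_{j=1}^n|f_s(r_j)-f_s(r_{j-1})|\le\sum_{t>s}|U_{ts}|\,r_n^{t-s}.$$

Summing over $s<T$ gives $(2n-1)T\le4\rho\,\big(T+(1-r_n)^{-1}\big)$. Letting $T\to\infty$ yields $\rho\ge n/4$.

Finally, suppose that causal linear controllers achieve ratio $\rho$ on every finite horizon. Unit impulses have restart cost at most two, so the coefficients of these controllers, as maps from $w$ to $u$, are bounded by $2\rho$. A diagonal subsequence converges to an infinite-horizon causal linear controller. Truncation does not increase the restart cost, so the limit has ratio at most $\rho$. Hence $\rho\ge n/4$. ∎
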